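\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\title[Stabilization by small Markov jumps]{Mean-square exponential stabilization of dissipative hyperbolic PDE-ODE systems by small Markov jumps in the velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

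\begin{document}

\begin{abstract}
This paper shows that small Markov jumps can create exponential stability in linear one-dimensional hyperbolic PDE-ODE systems under boundary feedback. The nominal closed loop, with generator $\cA$, is assumed to have a nonincreasing quadratic Lyapunov functional of backstepping type and no imaginary eigenvalue. It need not be exponentially stable. The coefficients jump with amplitude $\delta$ around their nominal values and are centered to first order. We assume that each wave has a unique quickest route to a dissipative boundary and that the velocity fluctuations satisfy a linear independence condition. For every sufficiently small $\delta>0$, we prove mean-square exponential stability at a rate of order $\min_\xi(\|(i\xi-\cA)^{-1}\|^{-1}+\delta^2\xi^2)$, with a matching lower bound on the relaxation time. We obtain a $3+1$ PDE-ODE system with rate of order $\delta^{2/3}$ although none of its modes is exponentially stable. We also stabilize string networks with cycles by a single damper, for generic lengths and constant impedance.
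\end{abstract}

\maketitle

\section{Introduction}

This paper determines how small Markov jumps change the decay rate of a dissipative hyperbolic PDE-ODE system. We find that jumps in the transport velocities act like a viscosity proportional to the square of their amplitude.

Hyperbolic systems with randomly switching coefficients model traffic and other flows under uncertain operating conditions. Sufficient conditions for their stochastic stability were derived from Lyapunov inequalities in \cite{ZP}. A later line of work designs a backstepping controller for a nominal model and studies its robustness to the jumps \cite{APK,ZYAP}. It has been extended to kernels approximated by neural operators \cite{ZAY}, to input delays \cite{ZCYL}, and, by Lyu, Biccari and Wang \cite{LBW}, to PDE-ODE systems with three waves travelling in one direction and one in the other. That paper is our starting point.

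These backstepping results use a strict nominal estimate $\dot V\le-\eta V$, part of which is spent on absorbing the jumps. They give no information when the feedback achieves only $\dot V\le0$. This is a common situation when several waves share one actuator, because the waves can interfere so as to avoid the dissipation. For instance, a string network with generic lengths and boundary damping is exponentially stable only if it is a tree damped at all its ends but at most one \cite{CMS}. Otherwise the decay depends on the smoothness of the data and on arithmetic properties of the lengths \cite{DZ}.

Random velocities destroy this interference. Under the hypotheses of Section~\ref{sec:problem}, jumps of small amplitude $\delta$ give
\begin{equation}\label{eq:intro}
\E\|Y(t)\|^2\le Me^{-c\gamma(\delta)t}\|Y(0)\|^2,\qquad
\gamma(\delta)=\min_{\xi\in\mathbb R}\Big(\|(i\xi-\cA)^{-1}\|^{-1}+\delta^2\xi^2\Big),
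\end{equation}
where $Y$ is the state, $\cA$ is the nominal generator, and $M,c$ are independent of $\delta$. The controller need not observe the mode, and the switching need not be fast or slow.

Stabilization by noise is classical in finite dimensions \cite{ACW}, and the release of trapped excitations by dephasing is known in quantum transport \cite{PH}. Transport noise also enhances the dissipation of equations that already contain a diffusion \cite{CHV,GY}. Here there is no diffusion, and the noise may supply energy. To our knowledge, neither the stability statement in \eqref{eq:intro} nor its rate was known for boundary-damped hyperbolic systems.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:intro} and show that the relaxation time is exactly of order $1/\gamma(\delta)$ (Theorem~\ref{thm:main}). The assumptions are a nonincreasing nominal Lyapunov functional, no undamped nominal eigenmode, unique quickest routes to the dissipation, and small centered jumps with linearly independent velocity fluctuations. The couplings and the ODE matrices may jump as well.
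\item We show that stability survives errors of size $c\gamma(\delta)$ in the feedback gains, such as those of a neural operator (Corollary~\ref{cor:NO}).
\item We exhibit a $3+1$ PDE-ODE system with $\gamma(\delta)\asymp\delta^{2/3}$ in which no mode is exponentially stable, and we stabilize generic constant-impedance string networks with one damper (Section~\ref{sec:examples}).
\end{itemize}

The main new step is Proposition~\ref{prop:resample}, where we move a few jump times and follow the first arrival of the resulting disturbance at the boundary. The use of resampling is inspired by \cite{ES}. We also use a martingale approximation in the manner of \cite{Go}, a resolvent argument in the manner of \cite{We}, and a quantitative form of the principle that off-diagonal couplings are of lower order \cite{NRL}.

Section~\ref{sec:problem} states the hypotheses, and Section~\ref{sec:nominal} compares the stochastic and nominal systems. Section~\ref{sec:high} shows that the dissipation controls high frequencies. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusions} some open problems.

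\textbf{Notation:} We write $P\lesssim Q$ if $P\le MQ$ with $M$ independent of $\delta$, the initial state and the path of the Markov chain, and $P\asymp Q$ if also $Q\lesssim P$. Throughout, $\delta>0$ is sufficiently small. Functions are complex-valued.

\section{Problem formulation}\label{sec:problem}

We consider the closed-loop system
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_ty+\Lambda(t)\partial_xy=\Sigma(t)y, & (x,t)\in(0,1)\times\mathbb R^+,\\
\dot X=A(t)X+B(t)v, & t\in\mathbb R^+,\\
u=K(t)v+C(t)X+\int_0^1G(x)y(x,t)\,dx, & t\in\mathbb R^+.
\end{cases}
\end{equation}
Here $y\in\mathbb C^N$, $X\in\mathbb C^{N'}$ with $N'\ge0$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ is real. We call the components of $y$ \emph{channels}. The incoming and outgoing traces are $(u_a,v_a)=(y_a(0,t),y_a(1,t))$ if $\lambda_a>0$, with the endpoints exchanged if $\lambda_a<0$. The boundary feedback is included in $K$, $C$ and the gain $G\in H^1(0,1;\mathbb C^{N\times N})$.

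The state $Y=(y,X)$ belongs to $\cH=L^2(0,1;\mathbb C^N)\times\mathbb C^{N'}$, whose usual inner product is $(\cdot,\cdot)$. It is not reset at jump times. We put $\cV=H^1(0,1;\mathbb C^N)\times\mathbb C^{N'}$, $f=Y(0)$ and $Z=(Y,v)$.

Let $\alpha(t)$ be a fixed irreducible homogeneous Markov chain with finitely many modes, deterministic initial mode and natural filtration $(\cF_t)$. A function of the mode is \emph{centered} if its mean under the invariant law is zero. We assume
\begin{equation}\label{eq:coef}
\lambda_a(t)=\lambda_a^0\big(1+\delta\beta_a(\alpha(t))\big),\qquad
S(t)=S_0+\delta S^1(\alpha(t))+\delta^2S^2_\delta(\alpha(t))
\end{equation}
for $S\in\{\Sigma,A,B,K,C\}$. The functions $\beta_a$ and $S^1$ are centered, $S^2_\delta$ is bounded uniformly in $\delta$, and $\lambda^0_a\ne0$. We also assume that $(\Sigma_0)_{ab}=0$ whenever $a\neq b$ and $\lambda_a^0=\lambda_b^0$. The \emph{nominal system} corresponds to $\delta=0$. Its generator is $\cA$, and its transit times are $\tau_a=1/|\lambda_a^0|$.

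\medskip
\noindent\textbf{(H1)} \emph{There is a functional
\[
V(Y)=\int_0^1y^*D(x)y\,dx+(\Pi Y,Y)\asymp(Y,Y)
\]
that is nonincreasing along nominal solutions. Here $D$ is real, diagonal and $C^1$, and $\Pi$ is self-adjoint on $\cH$ and bounded from $\cH$ to $\cV$.}
\medskip

Weighted energies have this form. So do their compositions with backstepping transformations having $C^1$ kernels. From now on $\cH$ carries the Hilbert norm $\|Y\|^2=V(Y)$, for which $e^{t\cA}$ is a contraction.

For $\Phi=(\varphi,\Phi_X)\in\cV$, integration by parts gives $\frac d{dt}(Y,\Phi)=\mathfrak a_{\alpha(t)}(Z,\Phi)$, where
\begin{equation}\label{eq:weak}
\mathfrak a(Z,\Phi)=\int_0^1(\Lambda y\cdot\bar\varphi'+\Sigma y\cdot\bar\varphi)\,dx+|\Lambda|u\cdot\bar\varphi_{\rm in}-|\Lambda|v\cdot\bar\varphi_{\rm out}+(AX+Bv)\cdot\bar\Phi_X
\end{equation}
and $u$ is expressed through $Z$ by \eqref{eq:sys}. Taking $\Phi=\Pi Y$, and integrating the diagonal term by parts, we see that $\dot V$ is a bounded Hermitian form in $Z\in\cH\times\mathbb C^N$. It depends polynomially on the coefficients and their conjugates. Hence
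\begin{equation}\label{eq:energy}
\frac d{dt}\|Y\|^2=-\sD[Z]+\delta\,\mathsf Q(\alpha(t))[Z]+O(\delta^2\|Z\|^2),
\end{equation}
with $\mathsf Q$ centered.

The pairs $(Y,v)$ with $Y\in\dom\cA$ are dense in $\cH\times\mathbb C^N$, since traces can be adjusted in thin boundary layers. Thus (H1) gives $\sD\ge0$ on the whole space. Explicitly,
\[
\sD[(0,v)]=\sum_a|\lambda_a^0|\big(D_{a,\rm out}|v_a|^2-D_{a,\rm in}|(K_0v)_a|^2\big).
\]
Channel $a$ is \emph{lossy} if $\sD[(0,e_a)]>0$. A \emph{route} from $a$ is a sequence $a=a_0,a_1,\dots,a_k$, with $k\ge0$, such that $(K_0)_{a_{i+1}a_i}\ne0$ for $i<k$ and $a_k$ is lossy. Its \emph{duration} is $\tau_{a_1}+\dots+\tau_{a_k}$.

\medskip
\noindent\textbf{(H2)} \emph{Each channel $a$ has exactly one route of minimal duration. We denote this duration by $d_a$.}

\smallskip
\noindent\textbf{(H3)} \emph{For each $d$, the functions $\beta_a$ with $d_a=d$ are linearly independent.}

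\smallskip
\noindent\textbf{(H4)} \emph{The initial states lie in a fixed nonzero closed subspace $\cH_0\subset\cH$, invariant under the nominal system and every mode, in which $\cA$ has no eigenvalue on $i\mathbb R$.}
\medskip

Usually $\cH_0=\cH$. Proper subspaces account for compatibility constraints on networks.

\begin{remark}
Hypothesis (H3) holds if each velocity is a nonconstant function of its own independent chain. Hypothesis (H2) holds if every channel has a route and different subsets of channels have different total transit times. Indeed, a quickest route repeats no channel, so two quickest routes use the same set of channels. Minimality also gives $(K_0)_{a_la_i}=0$ for $l>i+1$, which determines their order.
\end{remark}

Since $\cA$ has compact resolvent, (H4) allows us to define
\begin{equation}\label{eq:gamma}
\ell(\xi)=\big\|(i\xi-\cA|_{\cH_0})^{-1}\big\|^{-1},\qquad
\gamma=\gamma(\delta)=\min_{\xi\in\mathbb R}\big(\ell(\xi)+\delta^2\xi^2\big).
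\end{equation}
The function $\ell$ is continuous and positive. Therefore
\begin{equation}\label{eq:gap}
\gamma\le\ell(0),\qquad \delta^2/\gamma(\delta)\to0\quad\text{as }\delta\to0.
\end{equation}

\section{Comparison with the nominal system}\label{sec:nominal}

The estimates of this section hold path by path, with constants depending on a fixed horizon $T$. Set
\[
\|Y\|_T=\sup_{t\le T}\|Y(t)\|+\|u\|_{L^2(0,T)}+\|v\|_{L^2(0,T)}.
\]

\begin{lemma}\label{lem:wp}
Add a source $h_1\in L^2(0,T;\cH)$ to the differential equations in \eqref{eq:sys} and a source $h_2\in L^2(0,T;\mathbb C^N)$ to the boundary condition. There is a unique solution, and $\|Y\|_T\lesssim\|f\|+\|h_1\|_{L^2}+\|h_2\|_{L^2}$. Only $G\in L^2$ is needed here.
\end{lemma}

\begin{proof}
Between jumps, the solution is constructed by characteristics. Let $\varpi_a$ be affine, equal to $1$ at the incoming end of channel $a$ and to a large constant at its outgoing end. Since $|u|\lesssim|v|+\|Y\|+|h_2|$, the mode-independent functional $W=\sum_a\int\varpi_a|y_a|^2dx+|X|^2$ satisfies
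\[
\dot W+|u|^2+|v|^2\le M\big(W+\|h_1\|^2+|h_2|^2\big).
\]
Gr\"onwall's inequality concludes the proof.
\end{proof}

Let $Y^0(t)=e^{t\cA}f$. The contraction $J_\eps=(I-\eps\cA)^{-1}$ will serve as a low-pass filter. For $0<\eps\le1$, the operator $\cT_\eps=(I-\cA)J_\eps$ has norm at most $3/\eps$.

\begin{lemma}\label{lem:filter}
There are bounded operators $\cB(j)=\delta\cB^1(j)+O(\delta^2)$ from $\cH\times\mathbb C^N$ to $\cH$, with $\cB^1$ centered, such that
\begin{equation}\label{eq:filter}
\frac d{dt}J_\eps Y=\cA J_\eps Y+\cT_\eps\cB(\alpha(t))Z.
\end{equation}
In particular, $\|J_1Y-J_1Y^0\|_T\lesssim\delta\|f\|$.
\end{lemma}

\begin{proof}
Take adjoints with respect to $(\cdot,\cdot)$. As $\Lambda_0$ is invertible, $\dom\cA^*\subset\cV$, so $J_1^*:\cH\to\cV$ is bounded. Let $\mathfrak a_0$ be the nominal form. For $\Phi\in\dom\cA^*$, the identity $\mathfrak a_0(Z,\Phi)=(Y,\cA^*\Phi)$ holds when $Y\in\dom\cA$ and $v$ is its trace. By density it holds for all $Z$.

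Define $(\cB(j)Z,g)=(\mathfrak a_j-\mathfrak a_0)(Z,J_1^*g)$ for $g\in\cH$. The expansion of $\cB$ follows from \eqref{eq:coef} and \eqref{eq:weak}. The weak formulation gives \eqref{eq:filter} for $\eps=1$, and applying $\cT_\eps$ gives the general case. The last assertion is Lemma~\ref{lem:wp} for the nominal system with source $\cB(\alpha)Z$.
\end{proof}

We measure the sensitivity of a state to shifts of length $\delta$ by
\[
\nu(f)=\|(I-J_\delta)f\|+\delta\|f\|.
\]

\begin{lemma}\label{lem:compare}
We have $\|Y-Y^0\|_T\lesssim\nu(f)$, and $\nu(Y(t))\lesssim\nu(f)$ for $t\le T$.
\end{lemma}

\begin{proof}
Write $f=g+k$ with $g=J_\delta f$, so that $\delta\cA g=-k$. The function $e^{t\cA}g$ solves \eqref{eq:sys} with sources bounded by a multiple of
\[
\delta\|e^{t\cA}g\|_{\cV}\lesssim\delta\|g\|+\delta\|\cA g\|\le\nu(f).
\]
Apply Lemma~\ref{lem:wp} to $Y-e^{t\cA}g$ and to $e^{t\cA}k$ to obtain the first estimate. The second follows because $J_\delta$ commutes with $e^{t\cA}$.
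\end{proof}

\section{Dissipation of high frequencies by random velocities}\label{sec:high}

We now show that the dissipation $\sD$ controls $\nu^2$, up to an error $\delta^2\|f\|^2$.

\subsection{Reduction to travelling waves}
Let $\sigma_a=(\Sigma_0)_{aa}$, and consider the \emph{principal system}
\begin{equation}\label{eq:principal}
\partial_t\eta_a+\lambda_a(t)\partial_x\eta_a=\big(1+\delta\beta_a(\alpha(t))\big)\sigma_a\eta_a,\qquad\eta_{\rm in}=K_0\eta_{\rm out}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Given $T$ and $f$, there are a solution $\eta$ of \eqref{eq:principal} and a function $q$ such that $\eta(\cdot,0)$ and $q$ are deterministic, and
\[
\|y-\eta-q\|_T\lesssim\delta\|f\|,\qquad\sup_{t\le T}\big(\|q(t)\|_{H^1}+\|\partial_tq(t)\|_{L^2}\big)\lesssim\|f\|.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. To solve \eqref{eq:principal}, introduce the clocks
\[
\phi_a(t)=t+\delta\int_0^t\beta_a(\alpha(s))\,ds\quad(t\ge0),\qquad\phi_a(t)=t\quad(t<0).
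\]
Let $t_a(x)\in[0,\tau_a]$ be the nominal time needed to leave channel $a$ from $x$. There are random profiles $F_a\in L^2_{\rm loc}[0,\infty)$ with
\begin{equation}\label{eq:profile}
\eta_a(x,t)=e^{-\sigma_at_a(x)}F_a\big(\phi_a(t)+t_a(x)\big).
\end{equation}
The outgoing traces are $\zeta_a=F_a\circ\phi_a$, and the boundary condition becomes
\begin{equation}\label{eq:tape}
F_a(\phi_a(t)+\tau_a)=\sum_b\hat K_{ab}\zeta_b(t),\qquad\hat K_{ab}=e^{\sigma_a\tau_a}(K_0)_{ab}.
\end{equation}
The restriction of $F_a$ to $[0,\phi_a(s)+\tau_a]$ depends only on the path up to time $s$.

For an interval $I$ of length at least $\delta$ and $0<\theta_0\le1$, put
\[
\omega_{\theta_0}(F;I)=\frac1\delta\iint_{x,x'\in I,\ |x-x'|\le\theta_0\delta}|F(x)-F(x')|^2\,dx\,dx',\qquad\omega=\omega_1.
\]

\begin{lemma}\label{lem:modulus}
Let $\chi_1,\chi_2$ be Lipschitz maps from an interval into $I$, with derivatives in $[1/2,2]$ and $|\chi_1-\chi_2|\le M\delta$. With constants depending only on $M$ and $\theta_0$,
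\[
\|F\circ\chi_1-F\circ\chi_2\|_{L^2}^2\lesssim\omega_{\theta_0}(F;I),\qquad\omega(F;I)\lesssim\omega_{\theta_0}(F;I).
\]
\end{lemma}

\begin{proof}
Divide $I$ into equal cells of length between $\theta_0\delta/4$ and $\theta_0\delta/2$. Let $\bar F$ equal the mean $\bar F_i$ of $F$ on the $i$th cell. Jensen's inequality gives
\[
\|F-\bar F\|_{L^2(I)}^2+\delta\sum_i|\bar F_{i+1}-\bar F_i|^2\lesssim\omega_{\theta_0}(F;I).
\]
The points $\chi_1(t)$ and $\chi_2(t)$ are a bounded number of cells apart, and $\chi_1$ spends time at most $\delta$ in each cell. The first estimate follows by treating $F-\bar F$ and $\bar F$ separately. Applying it to translations and averaging gives the second.
\end{proof}

\subsection{Resampling the jump times}
Write $\sD[Z]=\|\mathsf NZ\|^2$ with $\mathsf N$ bounded. Put $Lv=\mathsf N(0,v)$, and let $\mathcal MY$ be the orthogonal projection of $\mathsf N(Y,0)$ onto the range of $L$. Then $\mathcal M$ has finite rank, channel $a$ is lossy exactly when $Le_a\ne0$, and
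\begin{equation}\label{eq:loss}
\sD[Z]\ge\|Lv+\mathcal MY\|^2.
\end{equation}

\begin{proposition}\label{prop:resample}
Assume (H1)--(H3). For each channel $a$ and compact interval $I\subset(0,\infty)$, there is $T$ such that every solution of \eqref{eq:principal} with deterministic initial state satisfies
\[
\E\,\omega(F_a;I)\lesssim\operatorname{Var}_T:=\E\int_0^T\|L\zeta-\E L\zeta\|^2\,dt.
\]
\end{proposition}

\begin{proof}
Put $d=d_a$. By induction over the finitely many values of $d$, we may assume the result for all channels $b$ with $d_b<d$ and all compact intervals in $(0,\infty)$.

Choose $h>0$ such that $6h<\min_b\tau_b$ and no route has duration in $(d,d+6h]$. We can take $h$ arbitrarily small and cover $I$ by overlapping intervals of length $h$. It therefore suffices to treat $I=[s+3h,s+4h]$ with $s>0$.

\emph{Step 1: two coupled paths.} Run the chain up to time $s$. Choose a sequence of modes $j_0=\alpha(s),j_1,\dots,j_k$ that visits every mode along transitions of positive rate. A path following this sequence on $[s,s+h]$ is described by its sojourn times $\varsigma=(\varsigma_0,\dots,\varsigma_k)$, which lie in the simplex $\varsigma_i>0$, $\sum_i\varsigma_i=h$. The conditional law of the chain dominates a positive multiple of Lebesgue measure on this simplex.

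By (H3) and centering, the constant $1$ and the functions $\beta_b$ with $d_b=d$ are linearly independent. Hence there is $\varsigma'\in\mathbb R^{k+1}$ with
\[
\sum_i\varsigma'_i=0,\qquad\sum_i\varsigma'_i\beta_b(j_i)=\mathbf 1_{b=a}\quad\text{whenever }d_b=d.
\]
Draw $\varsigma$ uniformly from a closed ball in the relative interior of the simplex. Independently, draw $\theta$ uniformly from $(-\theta_0,\theta_0)$, with $\theta_0$ so small that $\varsigma+\theta\varsigma'$ stays in the simplex for every value of $\alpha(s)$. Continue the common past in two ways, with sojourn times $\varsigma$ and $\varsigma+\theta\varsigma'$. After time $s+h$, let both paths follow the same realization of the chain started at $j_k$.

We mark the second path and its solution by a tilde, and write $\tilde\E$ for expectation in this construction. The law of each path is bounded by a constant multiple of the original law. Consequently, for any interval $I'$,
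\begin{equation}\label{eq:dom}
\tilde\E\|L(\zeta-\tilde\zeta)\|^2_{L^2(0,T)}\lesssim\operatorname{Var}_T,\qquad
\tilde\E\,\omega(F_b;I')\lesssim\E\,\omega(F_b;I').
\end{equation}
Moreover,
\begin{equation}\label{eq:shift}
\tilde\phi_b(t)-\phi_b(t)=\delta\theta\,\mathbf 1_{b=a}\qquad(t\ge s+h,\ d_b=d).
\end{equation}

\emph{Step 2: the difference of the solutions.} Define
\[
\psi_b(t)=\tilde\phi_b^{-1}\big(\tilde\phi_b(t)-\tau_b\big),\qquad
\chi_b=\phi_b\circ\psi_b+\tau_b,\qquad
\rho_b=F_b\circ\phi_b-F_b\circ\chi_b.
\]
We have $\psi_b(t)=t-\tau_b+O(\delta)$ uniformly in $t$. On bounded intervals, $\phi_b(t)$ and $\chi_b(t)$ equal $t+O(\delta)$. All three maps have derivative $1+O(\delta)$. If $t\le s+6h$, then $\psi_b(t)\le s$, so $\chi_b(t)=\tilde\phi_b(t)$. In particular $\rho_b(t)=0$ for $t\le s$.

Extend $\rho$ and $\zeta-\tilde\zeta$ by zero to negative times. Apply \eqref{eq:tape} to both solutions at time $\psi_b(t)$, or use their common initial state if $\psi_b(t)<0$. This gives
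\[
(\zeta_b-\tilde\zeta_b)(t)=\rho_b(t)+\sum_{b'}\hat K_{bb'}(\zeta_{b'}-\tilde\zeta_{b'})(\psi_b(t)).
\]
Iteration yields a locally finite sum over all routes $\mathfrak p=(a_0,\dots,a_l)$:
\begin{equation}\label{eq:routes}
L(\zeta-\tilde\zeta)(t)=\sum_{\mathfrak p}c_{\mathfrak p}\,\rho_{a_0}(\psi_{\mathfrak p}(t)),
\end{equation}
where $\psi_{\mathfrak p}=\psi_{a_1}\circ\dots\circ\psi_{a_l}$ and $c_{\mathfrak p}=\hat K_{a_1a_0}\cdots\hat K_{a_la_{l-1}}Le_{a_l}\ne0$.

\emph{Step 3: the first arrival.} Restrict \eqref{eq:routes} to the window $[s+d+2h,s+d+5h]$. A route of duration greater than $d$ has duration greater than $d+6h$. It satisfies $\psi_{\mathfrak p}(t)<s$ and contributes nothing. Every other route starts at a channel $b$ with $d_b\le d$.

If $d_b=d$, only the quickest route from $b$ remains, by (H2). For it, $\psi_{\mathfrak p}(t)\in[s+h,s+6h]$. By \eqref{eq:shift}, its contribution vanishes unless $b=a$, when it equals
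\[
c_{\mathfrak p}\big(F_a(x)-F_a(x+\delta\theta)\big),\qquad x=\phi_a(\psi_{\mathfrak p}(t)).
\]
As $t$ ranges over the window, $x$ covers $I$.

If $d_b<d$, Lemma~\ref{lem:modulus} bounds the squared $L^2$ norm of each contribution by a multiple of $\omega(F_b;I')$, where $I'=[s/2,s+d+6h]$. Thus, for $T\ge s+d+5h$,
\[
\int_I|F_a(x+\delta\theta)-F_a(x)|^2dx\lesssim\|L(\zeta-\tilde\zeta)\|_{L^2(0,T)}^2+\sum_{d_b<d}\omega(F_b;I').
\]
The left side depends only on $\theta$ and on the path before $s$, which has its original law and is independent of $\theta$. Its $\tilde\E$-expectation is therefore at least $(2\theta_0)^{-1}\E\,\omega_{\theta_0}(F_a;I)$. Lemma~\ref{lem:modulus}, \eqref{eq:dom} and the induction hypothesis finish the proof, after increasing $T$.
\end{proof}

\begin{proposition}\label{prop:smooth}
Assume (H1)--(H3). There are $M>0$ and an integer $T\ge3$ such that, for all $f\in\cH$ and all initial modes,
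\[
\E\,\nu(Y(2))^2\le\tfrac12\nu(f)^2+M\Big(\E\int_0^T\sD[Z]\,dt+\delta^2\|f\|^2\Big).
\]
\end{proposition}

\begin{proof}
Choose $T$ so that Proposition~\ref{prop:resample} applies to all the intervals $I_a=[1/2,3+\tau_a]$, and take $\eta,q$ from Lemma~\ref{lem:reduce}. Put $\Omega=\sum_a\omega(F_a;I_a)+\delta^2\|f\|^2$. For $0\le h\le\delta$, we have
\begin{equation}\label{eq:timemod}
\int_1^2\|Y(t+h)-Y(t)\|^2dt\lesssim\Omega.
\end{equation}
For the term $\eta$, this follows from \eqref{eq:profile} and Lemma~\ref{lem:modulus} at each fixed $x$. For $q$ and $y-\eta-q$ it follows from Lemma~\ref{lem:reduce}, and for $X$ from $\|\dot X\|_{L^2(0,T)}\lesssim\|f\|$.

Let $\bar Y(t)=\delta^{-1}\int_t^{t+\delta}Y(s)\,ds$. Integrating \eqref{eq:filter} with $\eps=\delta$ gives
\[
(I-J_\delta)\bar Y(t)=-J_\delta\big(Y(t+\delta)-Y(t)\big)+\int_t^{t+\delta}\cT_\delta\cB(\alpha)Z\,ds.
\]
Since $\|\cT_\delta\cB\|\lesssim1$, the last term is $O(\delta\|f\|)$ in $L^2(1,2;\cH)$. Estimate \eqref{eq:timemod} controls both the other term and $Y-\bar Y$. Hence $\int_1^2\nu(Y(t))^2dt\lesssim\Omega$. By Lemma~\ref{lem:compare}, $\nu(Y(2))\lesssim\nu(Y(t))$ for $t\in[1,2]$. Proposition~\ref{prop:resample} now yields
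\begin{equation}\label{eq:nuvar}
\E\,\nu(Y(2))^2\lesssim\operatorname{Var}_T+\delta^2\|f\|^2.
\end{equation}

It remains to bound the variance. In $L^2(0,T)$,
\[
L\zeta+(Lq_{\rm out}+\mathcal MY^0)=(Lv+\mathcal MY)-\mathcal M(Y-Y^0)+O(\delta\|f\|),
\]
and the parenthesis on the left is deterministic. As $\mathcal M$ is compact and $J_1$ is injective, for every $\kappa>0$ there is $M_\kappa\ge1$ such that $\|\mathcal Mg\|\le\kappa\|g\|+M_\kappa\|J_1g\|$ for all $g$. Using \eqref{eq:loss} and Lemmas~\ref{lem:filter} and~\ref{lem:compare}, we obtain
\[
\operatorname{Var}_T\lesssim\E\int_0^T\sD[Z]\,dt+\kappa^2\nu(f)^2+M_\kappa^2\delta^2\|f\|^2.
\]
Insert this into \eqref{eq:nuvar} and fix $\kappa$ small.
\end{proof}

\section{Lyapunov analysis of the stochastic closed loop}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys}--\eqref{eq:coef} in the setting of Section~\ref{sec:problem}, assume (H1)--(H4), and define $\gamma(\delta)$ by \eqref{eq:gamma}. There are $\delta^*,c,M>0$ such that the following hold for all $\delta\in(0,\delta^*]$ and every initial mode.
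\begin{enumerate}
\item[(i)] For every $f\in\cH_0$ and $t\ge0$,
\[
\E\|Y(t)\|^2\le Me^{-c\gamma(\delta)t}\|f\|^2.
\]
\item[(ii)] There is $f\in\cH_0$ with $\|f\|=1$ such that $\E\|Y(t)\|^2\ge1/4$ for $0\le t\le c/\gamma(\delta)$.
\end{enumerate}
In particular,
\[
\sup_{f\in\cH_0,\ \|f\|=1}\ \int_0^\infty\E\|Y(t)\|^2dt\asymp\frac1{\gamma(\delta)}.
\]
\end{theorem}

\begin{remark}\label{rem:poly}
Suppose that classical nominal solutions in $\cH_0$ decay like $t^{-1/k}$ for some $k>0$. By \cite{BT}, this is equivalent to $\ell(\xi)\gtrsim(1+|\xi|)^{-k}$. Then $\gamma(\delta)\gtrsim\delta^{2k/(k+2)}$. Thus polynomial decay of smooth nominal solutions gives mean-square exponential decay for all data in $\cH_0$.
\end{remark}

The jumps can supply energy at a rate of order $\delta^2$. By \eqref{eq:gap}, this is small compared with $\gamma$. To exploit this, we must first average the terms of order $\delta$ in \eqref{eq:energy} and \eqref{eq:filter}.

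\subsection{Averaging of centered terms}
Let $\|f\|=1$, fix an integer $n\ge2$, and set
\[
\nu_m=\nu(Y(m)),\quad\cI=\sum_{m=0}^n\E\|Y(m)\|^2,\quad\cR=\sum_{m=0}^n\E\,\nu_m^2,\quad\cE=\E\|Y(n)\|^2.
\]
These quantities are finite, and all constants below are independent of $n$. The definition of $\nu$ and Lemma~\ref{lem:wp} give
\begin{equation}\label{eq:basic}
\delta^2\cI\le\cR,\qquad\E\int_0^n\|Z\|^2dt\lesssim\cI\lesssim1+\E\int_0^n\|Y\|^2dt.
\end{equation}
We use the conventions $Y(-1)=f$ and $\nu_{-1}=0$.

\begin{lemma}\label{lem:average}
Let $g$ be a fixed centered function of the mode.
\begin{enumerate}
\item[(a)] If its values are bounded operators from $\cH\times\mathbb C^N$ to $\cH$, then $g(\alpha)Z=\sum_{m\ge-1}\mu_m+\varrho$ on $\mathbb R^+$. The function $\mu_{-1}$ is deterministic. For $m\ge0$, the function $\mu_m$ vanishes before time $m$, is $\cF_{m+1}$-measurable, and satisfies $\E[\mu_m|\cF_m]=0$. Moreover,
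\[
\|\mu_m\|_{L^1(\mathbb R^+)}+\|\mu_m\|_{L^2(\mathbb R^+)}\lesssim\|Y(m)\|,\qquad\E\int_0^n\|\varrho\|^2dt\lesssim\cR.
\]
\item[(b)] If its values are bounded Hermitian forms, then
\[
\Big|\E\int_0^ng(\alpha)[Z]\,dt\Big|\lesssim1+\sqrt{\cI\cR}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z^m$ consist of the nominal solution started from $Y(m)$ at time $m$ and its outgoing trace. It is $\cF_m$-measurable. Put $Z^{-1}=Z^0$. For integers $k\ge\max(m,0)$,
\begin{equation}\label{eq:predict}
\|Z^m\|_{L^2(k,k+1)}\lesssim\|Y(m)\|,\qquad\|Z-Z^m\|_{L^2(k,k+1)}\lesssim\sum_{l=m}^k\nu_l.
\end{equation}
The first bound follows from contractivity and Lemma~\ref{lem:wp}. For the second, write
\[
Z-Z^m=Z-Z^k+\sum_{l=m}^{k-1}(Z^{l+1}-Z^l).
\]
Lemma~\ref{lem:compare} bounds $Z-Z^k$. It also shows that the nominal solution $Z^{l+1}-Z^l$ has a state of norm $O(\nu_l)$ at time $l+1$.

Define $g_{-1}(t)=\E g(\alpha(t))$ and, for $m\ge0$,
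\[
g_m(t)=\E[g(\alpha(t))|\cF_{m+1}]-\E[g(\alpha(t))|\cF_m].
\]
Then $g(\alpha(t))=\sum_mg_m(t)$, and $g_m(t)=0$ for $t\le m$. Exponential mixing of the chain gives $\|g_m(t)\|\lesssim e^{-c(t-m)}$ for $t\ge m$.

For (a), take $\mu_m=g_mZ^m$. Its properties follow from the above. By \eqref{eq:predict}, the remainder satisfies
\[
\|\varrho\|_{L^2(k,k+1)}\lesssim\sum_{m\le k}e^{-c(k-m)}\sum_{l=m}^k\nu_l\lesssim\sum_{l\le k}e^{-c(k-l)}\nu_l.
\]
Young's convolution inequality gives the bound on $\varrho$.

For (b), note that $\E\int_0^ng_m[Z^m]\,dt$ is zero for $m\ge0$ and $O(1)$ for $m=-1$. Furthermore,
\[
\int_k^{k+1}\big|g_m[Z]-g_m[Z^m]\big|\,dt\lesssim e^{-c(k-m)}\big(\|Y(k)\|+\|Y(m)\|\big)\sum_{l=m}^k\nu_l.
\]
For fixed $i=k-m$, the expected sum over $k<n$ is $\lesssim(i+1)e^{-ci}\sqrt{\cI\cR}$, by Cauchy--Schwarz. Summing over $i$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
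\emph{Step 1: energy balance.} Put $\mathcal D=\E\int_0^n\sD[Z]\,dt$. From \eqref{eq:energy}, \eqref{eq:basic} and Lemma~\ref{lem:average}(b),
\[
\cE+\mathcal D\lesssim1+\delta\sqrt{\cI\cR}+\delta^2\cI.
\]
By the Markov property, Proposition~\ref{prop:smooth} can be applied conditionally at times $0,\dots,n-2$. Sum these inequalities and absorb $\cR/2$. Since $\nu_0+\nu_1\lesssim1$ and $\E\int_n^{n+T}\sD[Z]\,dt\lesssim\cE$, we get
\[
\cR\lesssim1+\mathcal D+\cE+\delta^2\cI.
\]
Combining the two estimates with Young's inequality gives
\begin{equation}\label{eq:apriori}
\cE+\cR\lesssim1+\delta^2\cI.
\end{equation}

\emph{Step 2: a resolvent inequality.} Let $0<\kappa\le\min(1/2,1/\ell(0))$, and put $\eps=\delta/\sqrt{\kappa\gamma}$ and $J=J_\eps$. By \eqref{eq:gap}, $\delta\le\eps\le1$ once $\delta$ is small in terms of $\kappa$. The implicit constants are independent of $\kappa$ until it is fixed below. We claim that, for $x\in\cH_0$ and $\xi\in\mathbb R$,
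\begin{equation}\label{eq:res}
\|x\|\lesssim\big\|x-\gamma(\gamma+i\xi-\cA)^{-1}x\big\|+\|(I-J)x\|.
\end{equation}
Let $x'=\gamma(\gamma+i\xi-\cA)^{-1}x\in\cH_0$, so that $(i\xi-\cA)x'=\gamma(x-x')$. If $\eps|\xi|\le1$, then $\delta^2\xi^2\le\gamma/2$. Hence $\ell(\xi)\ge\gamma/2$ and $\|x'\|\le2\|x-x'\|$.

If $\eps|\xi|>1$, apply $\eps J$ to the same equation:
\[
i\eps\xi Jx'+(I-J)x'=\eps\gamma J(x-x').
\]
This gives $\|x'\|\le2\|(I-J)x'\|+\ell(0)\|x-x'\|$. The map $x\mapsto x'$ is a contraction commuting with $J$, so \eqref{eq:res} follows.

We also need
\begin{equation}\label{eq:scales}
\|(I-J)x\|\le\frac\eps\delta\|(I-J_\delta)x\|\le\frac{\nu(x)}{\sqrt{\kappa\gamma}}.
\end{equation}
Indeed, $I-J=\frac\eps\delta\big(\frac\delta\eps I+(1-\frac\delta\eps)J\big)(I-J_\delta)$, and the middle factor is a contraction.

\emph{Step 3: the integrated energy.} Let $\mathcal G$ denote convolution in time with $\mathbf 1_{t>0}e^{t(\cA-\gamma)}$. Then
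\begin{equation}\label{eq:conv}
\|\mathcal Gh\|_{L^2}\le\gamma^{-1}\|h\|_{L^2},\qquad\|\mathcal Gh\|_{L^2}\le\gamma^{-1/2}\|h\|_{L^1},
\end{equation}
and the second bound also holds for point masses. Put
\[
W=\mathbf 1_{[0,n]}JY,\qquad\Psi=\mathbf 1_{[0,n]}\cT_\eps\cB(\alpha)Z.
\]
By \eqref{eq:filter}, $(\partial_t-\cA)W$ is the sum of $\Psi$ and point masses $Jf$ at $0$ and $-JY(n)$ at $n$. The Fourier transform of $\mathcal G(\partial_t-\cA)W$ is $\hat W-\gamma(\gamma+i\xi-\cA)^{-1}\hat W$. Apply \eqref{eq:res} to $\hat W(\xi)\in\cH_0$ and use Plancherel's theorem. Since $Y=JY+(I-J)Y$, we obtain
\begin{equation}\label{eq:planch}
\int_0^n\|Y\|^2dt\lesssim\|\mathcal G\Psi\|_{L^2}^2+\frac{1+\|Y(n)\|^2}\gamma+\int_0^n\|(I-J)Y\|^2dt.
\end{equation}
By \eqref{eq:scales} and Lemma~\ref{lem:compare}, the last term has expectation $\lesssim\cR/(\kappa\gamma)$.

Decompose $\cB^1(\alpha)Z$ by Lemma~\ref{lem:average}(a). The functions $\mathcal G(\mathbf 1_{[0,n]}\cT_\eps\mu_m)$ are orthogonal in mean square, and we estimate each of them by the second bound in \eqref{eq:conv}. We use the first bound for $\varrho$ and for the $O(\delta^2)$ part of $\cB$. As $\delta^2\|\cT_\eps\|^2\le9\kappa\gamma$,
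\[
\E\|\mathcal G\Psi\|^2_{L^2}\lesssim\kappa\gamma\Big(\frac{\cI}\gamma+\frac{\cR+\delta^2\cI}{\gamma^2}\Big).
\]
Together with \eqref{eq:basic}, \eqref{eq:apriori} and \eqref{eq:planch}, this yields
\[
\cI\le M_1\kappa\,\cI+\frac{M_1}{\kappa\gamma}\big(1+\delta^2\cI\big)
\]
for a constant $M_1$. Fix $\kappa$ with $M_1\kappa\le1/4$. By \eqref{eq:gap}, $M_1\delta^2/(\kappa\gamma)\le1/4$ for small $\delta$. Using \eqref{eq:apriori} again, we conclude that
\begin{equation}\label{eq:final}
\cI\lesssim1/\gamma,\qquad\cE+\cR\lesssim1,
\end{equation}
uniformly in $n$, in the initial mode and in the unit vector $f\in\cH_0$.

\emph{Step 4: proof of (i).} The Markov property and \eqref{eq:final} give $\E\|Y(n)\|^2\lesssim\E\|Y(m)\|^2$ for $m\le n$. Therefore $(n+1)\cE\lesssim\cI\lesssim1/\gamma$. There is thus an integer $n_0\lesssim1/\gamma$ with $\E\|Y(n_0)\|^2\le\frac12\|f\|^2$ for all $f\in\cH_0$ and all initial modes. Iterating this estimate, and using the uniform bound at intermediate times, proves (i).

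\emph{Step 5: proof of (ii).} Let $\xi$ attain the minimum in \eqref{eq:gamma}. Choose a unit vector $f\in\cH_0\cap\dom\cA$ such that $r=(i\xi-\cA)f$ satisfies $\|r\|\le2\gamma$. Now take $\eps=\delta/\sqrt\gamma\le1$ and $J=J_\eps$, so that $\eps|\xi|\le1$. From
\[
f=(1-i\eps\xi)Jf+\eps Jr
\]
and $\eps\gamma=\delta\sqrt\gamma\to0$, we get $\|Jf\|\ge2/3$ for small $\delta$. Also, $\|e^{t\cA}Jf-e^{i\xi t}Jf\|\le2\gamma t$.

Take expectations in \eqref{eq:filter}. The terms $\mu_m$ with $m\ge0$ disappear. Lemma~\ref{lem:average}(a), \eqref{eq:basic} and \eqref{eq:final} then give
\[
\big\|\E\,\cT_\eps\cB(\alpha)Z\big\|_{L^2(\mathbb R^+)}\lesssim\delta/\eps=\sqrt\gamma.
\]
By Duhamel's formula,
\[
\big(\E\|Y(t)\|^2\big)^{1/2}\ge\|\E JY(t)\|\ge\tfrac23-2\gamma t-M\sqrt{\gamma t}.
\]
This is at least $1/2$ when $\gamma t\le c$ with $c$ small. \qed

\subsection{Approximate gains}

\begin{corollary}\label{cor:NO}
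Assume the hypotheses of Theorem~\ref{thm:main} with $\cH_0=\cH$. Perturb $\Sigma,A,B,K,C$ and $G$ by arbitrary mode-dependent errors of size at most $\eps_0$, where the error in $G$ is measured in $L^2$. There is $c'>0$, independent of $\delta$, such that assertion (i) remains true, with other constants, whenever $\eps_0\le c'\gamma(\delta)$.
\end{corollary}

\begin{proof}
Let $\hat Y$ be the perturbed solution. By Lemma~\ref{lem:wp}, $\hat Y(m+1)$ differs from the unperturbed stochastic evolution of $\hat Y(m)$ by an $\cF_{m+1}$-measurable vector of norm $\lesssim\eps_0\|\hat Y(m)\|$. Put $x_n=(\E\|\hat Y(n)\|^2)^{1/2}$. Assertion (i), the Markov property and Minkowski's inequality give
\[
x_n\lesssim e^{-c\gamma n/2}x_0+\eps_0\sum_{m<n}e^{-c\gamma(n-m)/2}x_m.
\]
The discrete Gr\"onwall inequality yields $x_n\lesssim e^{(M\eps_0-c\gamma/2)n}x_0$.
\end{proof}

In particular, the gains may be replaced by neural-operator approximations, as in \cite{LBW,ZAY}, whose uniform error is a small multiple of $\gamma(\delta)$.

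\section{Examples}\label{sec:examples}

\subsection{A $3+1$ PDE-ODE system with no exponentially stable mode}
With the wave configuration of \cite{LBW}, consider
\begin{equation}\label{eq:example}
\begin{cases}
\partial_tw_i+\lambda_i(t)\partial_xw_i=0,\qquad\partial_tz-|\lambda_4(t)|\partial_xz=0,\\
\dot X=-X+z(0,t),\\
w_i(0,t)=z(0,t)-2X(t),\qquad z(1,t)=\frac13\sum_{k=1}^3w_k(1,t),
\end{cases}
\end{equation}
where $i=1,2,3$, $\lambda_i>0>\lambda_4$, and the velocities are as in \eqref{eq:coef}. Let $T_i=\tau_i+\tau_4$. We assume that $(T_1/T_3,T_2/T_3)$ is badly approximable:
\begin{equation}\label{eq:bad}
\max_{i=1,2}\operatorname{dist}(kT_i/T_3,\mathbb Z)\ge c_0k^{-1/2}\qquad(k=1,2,\dots)
\end{equation}
for some $c_0>0$. A classical example is $(T_1,T_2,T_3)=(2^{1/3},4^{1/3},1)$. Condition \eqref{eq:bad} implies that the $T_i$ are rationally independent.

\begin{proposition}
Assume \eqref{eq:bad}, let $\beta_1,\beta_2,\beta_3$ be linearly independent, and let $\beta_4\ne0$. Then Theorem~\ref{thm:main} applies to \eqref{eq:example} with $\cH_0=\cH$ and $\gamma(\delta)\asymp\delta^{2/3}$. In contrast, \eqref{eq:example} is not exponentially stable for any constant velocities of these signs.
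\end{proposition}

\begin{proof}
The functional $V=\frac13\sum_i\tau_i\|w_i\|_{L^2}^2+\tau_4\|z\|_{L^2}^2+2|X|^2$ has nominal derivative
\[
\dot V=\Big|\frac13\sum_iw_i(1,t)\Big|^2-\frac13\sum_i|w_i(1,t)|^2\le0.
\]
The lossy channels are the $w_i$. The unique quickest route from $z$ goes through the fastest of them. Thus (H1)--(H3) hold.

Integrating $(i\xi-\cA)Y=g$ along the channels gives $|\Delta(\xi)z(0)|\lesssim\|g\|$ and $\|Y\|\lesssim|z(0)|+\|g\|$, where
\[
\Delta(\xi)=1-\frac{i\xi-1}{i\xi+1}\cdot\frac13\sum_{k=1}^3e^{-i\xi T_k}.
\]
If the only nonzero component of $g$ is the $z$-component $e^{i\xi\tau_4x}$, then $\Delta(\xi)z(0)=\tau_4$ and $\|Y\|\gtrsim|z(0)|$. Hence imaginary eigenvalues correspond to zeros of $\Delta$, and $\ell(\xi)\asymp|\Delta(\xi)|$ elsewhere.

We have $\Delta(0)=2$. For $\xi\ne0$ and $\vartheta=2\arctan(1/\xi)$,
\[
\operatorname{Re}\Delta(\xi)=\frac13\sum_k\big(1-\cos(\xi T_k-\vartheta)\big).
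\]
This is positive by rational independence, which proves (H4). For large $|\xi|$, condition \eqref{eq:bad} shows that the distance from $\xi(T_1,T_2,T_3)$ to $2\pi\mathbb Z^3$ is $\gtrsim|\xi|^{-1/2}$, while $\vartheta=O(1/|\xi|)$. Thus $\ell(\xi)\gtrsim(1+|\xi|)^{-1}$ and $\gamma\gtrsim\delta^{2/3}$.

Conversely, for large $\Xi$, Dirichlet's theorem gives a positive integer $k\le\Xi$ for which the left side of \eqref{eq:bad} is $O(\Xi^{-1/2})$. By \eqref{eq:bad}, $k\asymp\Xi$. At $\xi=2\pi k/T_3$, the three phases $\xi T_i$ are $O(\Xi^{-1/2})$ modulo $2\pi$. Shift $\xi$ by $O(\Xi^{-1/2})$ so that these small phases have sum zero. Taylor's formula then gives $|\Delta(\xi)|\lesssim1/\Xi$. Choosing $\Xi=\delta^{-2/3}$ yields $\gamma\lesssim\delta^{2/3}$.

Finally, for any constant velocities there is a sequence $\xi\to\infty$ along which $e^{i\xi T_k}\to1$ for $k=1,2,3$. Then $\Delta(\xi)\to0$, which excludes exponential stability.
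\end{proof}

Now add $\sigma Y$ to the differential equations in \eqref{eq:example}, with $\sigma=c'\delta^{2/3}$ and $c'>0$ small. This multiplies solutions by $e^{\sigma t}$. Every frozen mode, and the system with averaged coefficients, then has growth bound $\sigma>0$. The Markov-jump system remains mean-square exponentially stable.

\subsection{String networks with one damper}
Consider a finite connected graph with no self-loop, no vertex of degree two, and at least one vertex $\mathsf v_*$ of degree one. Cycles are allowed. On the edge $e$, of length $\tau_e$, the displacement satisfies
\begin{equation}\label{eq:string}
\partial_t\big(c_e(t)^{-1}\partial_t\mathsf u_e\big)=c_e(t)\,\partial_x^2\mathsf u_e,\qquad c_e(t)=1+\delta\beta_e(\alpha(t)).
\end{equation}
The velocity jumps while the impedance remains equal to one. At every vertex other than $\mathsf v_*$, we impose continuity and $\sum_ec_e\partial_n\mathsf u_e=0$, where $\partial_n$ is the outward derivative. In particular, the other ends are free. At $\mathsf v_*$ we impose $c_e\partial_n\mathsf u=-k\,\partial_t\mathsf u$ with $k>0$.

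We use the following case of \cite[Theorem 3.6]{BL}. On a finite connected graph without loops, with continuity and Kirchhoff conditions at all vertices, there is a residual set of edge lengths for which no eigenfunction of the Laplacian vanishes at a vertex.

\begin{corollary}
Let the centered functions $\beta_e$ be linearly independent. For a residual set of lengths, Theorem~\ref{thm:main} applies to \eqref{eq:string}. In particular, for each such choice of lengths and all sufficiently small $\delta>0$, the expected energy decays exponentially, uniformly over initial data of unit energy.
\end{corollary}

\begin{proof}
Take rationally independent lengths in the residual set just described. The variables $y_e^\pm=c_e^{-1}\partial_t\mathsf u_e\mp\partial_x\mathsf u_e$ are transported with velocities $\pm c_e$. At an undamped vertex of degree $m$, the departing and arriving waves satisfy
\[
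c_eu_e=\frac2m\sum_{e'}c_{e'}v_{e'}-c_ev_e.
\]
At $\mathsf v_*$ they satisfy $u=\frac{1-k}{1+k}v$. After rescaling the edges, the system has the form \eqref{eq:sys}--\eqref{eq:coef}. The nominal energy satisfies (H1), and the only lossy channel is the one arriving at $\mathsf v_*$.

Since $m\ne2$, all scattering coefficients at undamped vertices are nonzero. Hence $d_a$ is the distance to $\mathsf v_*$ from the vertex at which $a$ arrives. By rational independence, shortest paths are unique and different vertices are at different distances. Channels arriving at the same vertex belong to different edges. This proves (H2) and (H3).

Let $\cH_0$ consist of the states for which $(y^--y^+)/2$ is the derivative of a continuous function on the graph. It is closed. It is invariant in each mode because $\partial_t(y_e^--y_e^+)=\partial_x\big(c_e(y_e^++y_e^-)\big)$ and $c_e(y_e^++y_e^-)$ is continuous at the vertices.

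A nominal eigenvector in $\cH_0$ with eigenvalue $i\xi$ dissipates no energy, so its velocity and slope vanish at $\mathsf v_*$. If $\xi\ne0$, its velocity is a Kirchhoff eigenfunction vanishing at $\mathsf v_*$, which is excluded. If $\xi=0$, its velocity is constant and hence zero. Its displacement is harmonic with Kirchhoff conditions and hence constant, so the state is zero. This proves (H4).
\end{proof}

Unless the graph is a single edge, the conclusion is false for $\delta=0$, in accordance with \cite{CMS}. Indeed, the graph then contains a cycle or a path joining two free ends, and Kronecker's theorem provides approximate undamped eigenfunctions supported on it.

\section{Conclusions and open problems}\label{sec:conclusions}

Under (H1)--(H4), small centered Markov jumps turn a nonincreasing Lyapunov functional into mean-square exponential stability, and the nominal resolvent determines the order of the relaxation time.

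Our theorem does not cover large jumps, ties between quickest routes, or jumps of the impedance, which reset the characteristic variables. Its sharpness concerns the relaxation time and the integrated energy. We have not determined the asymptotic mean-square Lyapunov exponent. It would also be useful to find the rate when one scalar signal drives all the velocities, in which case (H3) may fail.

\appendix
\section{Removal of the lower-order couplings}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Normalize $\|f\|=1$. In this proof, $O(\delta)$ denotes a source of that size in $L^2((0,1)\times(0,T))$, or in $L^2(0,T)$ at the boundary. Put $P=(p,P_X)=J_1Y$ and $P^0=(p^0,P_X^0)=J_1Y^0$. The identity $(I-\cA)P=Y$ and \eqref{eq:filter} give
\begin{equation}\label{eq:P}
y=p+\Lambda_0\partial_xp-\Sigma_0p,\qquad X=(I-A_0)P_X-B_0p_{\rm out},\qquad\partial_tp=p-y+O(\delta).
\end{equation}
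Define $\Gamma_{ab}=(\Sigma_0)_{ab}/(1-\lambda^0_a/\lambda_b^0)$ if $\lambda_a^0\ne\lambda_b^0$, and $\Gamma_{ab}=0$ otherwise. By our assumption on $\Sigma_0$,
\[
\Sigma_0-\Gamma+\Lambda_0\Gamma\Lambda_0^{-1}=\Sigma_d:=\operatorname{diag}(\sigma_a).
\]
It follows from \eqref{eq:P} that $\check y=y+\Gamma p$ satisfies
\[
\partial_t\check y+\Lambda(t)\partial_x\check y=\Sigma_d\check y+\Gamma'p+O(\delta)
\]
for a constant matrix $\Gamma'$. Its boundary condition is
\[
\check y_{\rm in}-K_0\check y_{\rm out}=C_0X+\int_0^1Gy\,dx+(\Gamma p)_{\rm in}-K_0(\Gamma p)_{\rm out}+O(\delta).
\]
Substitute \eqref{eq:P} and integrate by parts, using $G\in H^1$. The right side becomes $\mathsf m(P,p(0,t),p(1,t))+O(\delta)$ for a fixed bounded linear map $\mathsf m$. By Lemma~\ref{lem:filter}, replacing $P$ by $P^0$ in both sources changes them by $O(\delta)$.

Since $\dot P^0=P^0-Y^0$ is a nominal solution, Lemma~\ref{lem:wp} bounds $p^0$ in $C^1([0,T];L^2)$ and $h=\mathsf m(P^0,p^0(0,\cdot),p^0(1,\cdot))$ in $H^1(0,T)$. Let $q_1$ solve the deterministic problem
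\[
\partial_tq_1+\Lambda_0\partial_xq_1=\Sigma_dq_1+\Gamma'p^0,\qquad q_{1,\rm in}=K_0q_{1,\rm out}+h.
\]
We take its initial state affine in $x$, with outgoing values $0$ and incoming values $h(0)$. These data are compatible. Applying Lemma~\ref{lem:wp} to $q_1$ and $\partial_tq_1$, and then using the equation, bounds $q_1$ in $C^1([0,T];L^2)\cap C([0,T];H^1)$.

Consequently, $\check y-q_1$ solves \eqref{eq:principal} up to sources $O(\delta)$, and its initial state is deterministic. Let $\eta$ be the exact solution of \eqref{eq:principal} with this initial state, and put $q=q_1-\Gamma p^0$. Then
\[
y-\eta-q=(\check y-q_1-\eta)-\Gamma(p-p^0).
\]
Lemmas~\ref{lem:wp} and~\ref{lem:filter} bound both terms by a multiple of $\delta$ in the norm $\|\cdot\|_T$.
\end{proof}

\end{document}
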